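# Efficiency Limits of Prediction-Powered Inference under Shift Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

With $n$ labeled and $N$ unlabeled observations, robust prediction-powered inference is known to keep its clean-data precision when $o(N/n)$ unlabeled points are corrupted. Its simulations go much further and add a shift to a fixed fraction of the points. This paper asks what is achievable when a fixed fraction $\epsilon<1/2$ is moved by arbitrary shifts chosen independently of the data. We consider smooth targets and covariates in $\mathbb R^p$ with a density and finite variance.

The answer is governed by the real zeros of the covariate characteristic function. Suppose these zeros are nondegenerate, $p\le3$, and $N/n\to\infty$ slowly enough. Then the local asymptotic minimax covariance is exactly the residual covariance of the influence function after projection onto the sines and cosines at those zeros.

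Both extremes occur. At Gaussian covariates, no amount of unlabeled data improves the local minimax risk. At the uniform law on an explicit L-shaped region, the clean-data bound is attained whenever $N/n\to\infty$. For a Baire-generic density, the clean-data bound is attained in every dimension $p\ge2$, whereas for $p=1$ nothing is gained when $N/n$ is bounded or grows slowly.

## 1 Introduction

Labels are expensive, and unlabeled data are often plentiful but unreliable. Prediction-powered inference (PPI) uses an unlabeled sample to remove the part of an estimator's variance that the covariates explain (Angelopoulos et al., 2023). It needs the two samples to have the same covariate law.

The paper *Robust Prediction-Powered Inference under Data Corruption* (Anonymous) relaxes this requirement. Its method, Roica, replaces the unlabeled average by a robust mean. Its main theorem recovers the clean PPI limit when $n/N\to0$ and there are $o(N/n)$ arbitrary outliers. In its main simulations $N/n=10$, yet 500 outliers are created by adding a shift to the covariates, and Roica still improves on the supervised estimator.

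This suggests that the theorem might extend to a fixed outlier fraction when the outliers are shifted clean points. We show that for the Gaussian design used in two of those simulations, no method admits such an extension that is uniform over shifts and nearby laws. For a generic multivariate design, a different method does.

The mechanism is as follows. Let $\varphi(t)=\mathbb Ee^{it^\top X}$. Shifting a point by $b$ multiplies its characteristic function by $e^{it^\top b}$, so a minority of shifted points can neither create nor remove a zero. The corrupted sample therefore certifies the identities $\mathbb E\cos(t^\top X)=\mathbb E\sin(t^\top X)=0$ at the zeros of $\varphi$, and these can serve as control variates. A zero solves two real equations, so it can be stable in $\mathbb R^2$ but not in $\mathbb R$.

Our contributions are the following.

- We prove a local minimax lower bound for every covariate density with finite variance, when $N/n$ is bounded or grows slowly. For Gaussian covariates it holds for every $N$ and equals the supervised risk (Theorem 1).
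- We construct an estimator with asymptotically valid confidence regions that needs no knowledge of $\epsilon<1/2$ (Theorem 2). As $N/n\to\infty$, it matches the lower bound if the zeros are nondegenerate and $p\le3$. If the adversary may also flip signs and $X$ has enough moments, the match holds for every $p$ (Corollary 1).
- For every $p\ge2$, we give an explicit law at which shift corruption has no first-order cost. We show that this behavior is Baire-generic for $p\ge2$, while a generic density on the line has no zeros at all (Theorems 3 and 4).

## 2 Problem Formulation and Related Works

The labeled sample $\mathcal D=\{(X_i,Y_i)\}_{i=1}^n$ is i.i.d. from $P$, with $X\in\mathbb R^p$. The target is $\theta(P)\in\mathbb R^d$. Throughout, $p$, $d$ and $\epsilon\in(0,1/2)$ are fixed, and $N=N_n\to\infty$.

**Definition 1 (Shift corruption).** Let $\Gamma$ be the group of maps $x\mapsto x+b$ (the *shift model*) or of maps $x\mapsto\pm x+b$ (the *signed model*). The unlabeled sample is $\widetilde X_j=\gamma_j(X_j')$, $j\le N$. The $X_j'$ are i.i.d. from the covariate law and independent of $\mathcal D$. The $\gamma_j\in\Gamma$ are unknown and nonrandom, and at most $\epsilon N$ of them differ from the identity.

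The shifts may be unbounded and may depend on $n$ and on the law. Results apply to both models unless stated otherwise.

Fix a bounded, Lipschitz, symmetric loss $w\ge0$ with convex sublevel sets, and put $W(\Sigma)=\mathbb E\,w(\mathcal N_d(0,\Sigma))$. Let $\mathcal U_n(c)=\{P':\chi^2(P'\|P)\le c^2/n\}$. The local asymptotic minimax risk is

$$
\mathfrak R(P)=\inf_{(T_n)}\ \sup_{c<\infty}\ \liminf_{n\to\infty}\ \sup_{P'\in\mathcal U_n(c)}\ \sup_{(\gamma_j)}\ \mathbb E_{P',\gamma}\,w\big(\sqrt n\{T_n-\theta(P')\}\big).
$$

The estimators $T_n$ may use $\epsilon$ and any pre-trained model. Lower bounds on $\mathfrak R$ therefore cover Roica and its cross-validated version.

The clean-data benchmark belongs to classical semiparametric theory (Robins et al., 1994; Zhang et al., 2019). The shift model is called mean-shift contamination in robust statistics. Kotekal & Gao (2024) and Diakonikolas et al. (2026) study it through characteristic functions, for a base law that is known up to location or scale, or can be sampled. Their estimators use frequencies at which $\varphi$ is *nonzero*. Here the whole law is unknown and root-$n$ precision is already available from the labels, so the question concerns the constant.

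Blind deconvolution is known to benefit from having several dimensions. Lane & Bates (1987) use the complex zero sets of compactly supported images. Gassiat et al. (2022) obtain identifiability when the noise has independent components. Our shifts have neither structure, and we use only real zeros. Classical tools are credited where they enter the proofs.

## 3 Methodology: Calibration at Fourier Zeros

Let $\hat\theta_0$ be the supervised estimator and $\hat\psi_i$ its estimated influence values. For M-estimation, $\hat\psi_i=-\widehat H^{-1}\nabla\ell_{\hat\theta_0}(X_i,Y_i)$. Suppose $N/n\to\infty$, and set

$$
L=\lceil\log\min(n,N/n)\rceil,\qquad \tau=L^{-(p+1)}.
$$

Split $\mathcal D$ into a pilot $\mathcal D_1$ of size $\lceil n/L\rceil$ and the remainder $\mathcal D_2$. Write $\mathbb P_1,\mathbb P_2$ for their empirical means, and compute the $\hat\psi_i$ separately within each part. Let $\hat\varphi$ and $\tilde\varphi$ be the empirical characteristic functions of the pilot covariates and of the unlabeled sample.

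1. **Propose frequencies.** Let $\mathcal T$ be a maximal $(\tau/L)$-separated subset of $\{t:\|t\|\le L,\ \sqrt n|\hat\varphi(t)|\le L\}$ in the metric $\|t-t'\|+\sqrt n|\hat\varphi(t)-\hat\varphi(t')|$.
2. **Screen them.** Let $\widehat Z$ be a maximal $(1/L)$-separated subset, in Euclidean distance, of $\{t\in\mathcal T:\sqrt n|\tilde\varphi(t)|\le\tau\}$.
3. **Impute.** Let $F(x)$ list $\cos(t^\top x)$ and $\sin(t^\top x)$ for $t\in\widehat Z$. Put $\hat g=\widehat B^\top F$, where $\widehat B$ minimizes $\mathbb P_1\|\hat\psi-B^\top F\|^2+\|B\|_{\rm F}^2/L$. If $\widehat Z$ is empty, put $\hat g=0$.
4. **Calibrate.** Return

$$
\hat\theta=\hat\theta_0(\mathcal D_2)-\mathbb P_2\hat g,\qquad \widehat\Sigma=\mathbb P_2(\hat\psi-\hat g)(\hat\psi-\hat g)^\top .
$$

With unbounded shifts, $\tilde\varphi$ need not concentrate uniformly on any open set of frequencies. Step 1 deals with this by using the labeled sample to reduce the search to $L^{O(1)}$ points.

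## 4 Theoretical results

**Assumption 1.** $X$ has a Lebesgue density $\rho$, and $\mathbb E\|X\|^2<\infty$.

**Assumption 2.** There is a centered $\psi\in L^2(P)^d$ with the following properties.

(a) For every $c$, $\theta(P')-\theta(P)=P'\psi+o(n^{-1/2})$ uniformly on $\mathcal U_n(c)$.

(b) Under $P$, $\hat\theta_0=\theta(P)+n^{-1}\sum_i\psi(X_i,Y_i)+o_P(n^{-1/2})$ and $n^{-1}\sum_i\|\hat\psi_i-\psi(X_i,Y_i)\|^2=o_P(1)$.

(c) $\Sigma_{\rm clean}:=\mathbb E\operatorname{Cov}(\psi\mid X)$ is nonsingular.

Parts (a) and (b) are the usual first-order expansions of smooth M-estimation. For the mean of $Y$ they require only a finite variance.

Write $L_0^2$ for the centered functions in $L^2(\rho)$. For a closed subspace $\mathcal S\subset L_0^2$ with orthogonal projection $\Pi_{\mathcal S}$, put

$$
\Sigma(\mathcal S)=\operatorname{Cov}(\psi-\Pi_{\mathcal S}\psi).
$$

Then $\Sigma(\{0\})=\Sigma_{\rm sup}$ is the supervised covariance, and $\Sigma(L_0^2)=\Sigma_{\rm clean}$. The covariance in the Roica theorem is at least $\Sigma_{\rm clean}$, whatever the predictor.

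Let $Z=\{t\in\mathbb R^p:\varphi(t)=0\}$. Call a zero *regular*, or nondegenerate, if the derivative of $(\operatorname{Re}\varphi,\operatorname{Im}\varphi)$ there has rank two. We use three subspaces $\mathcal H_{\rm reg}\subset\mathcal H\subset\mathcal A$ of $L_0^2$:

- $\mathcal H$ is the closed span of $\cos(t^\top x)$ and $\sin(t^\top x)$ over $t\in Z$.
- $\mathcal H_{\rm reg}$ is the same closed span over the regular zeros only.
- $\mathcal A$ is the closure of the bounded functions $g$ on $\mathbb R^p$ with $\mathbb Eg(\gamma(X))=0$ for all $\gamma\in\Gamma$.

**Lemma 1.** *Under Assumption 1, suppose that every zero is regular. Then $\mathcal A=\mathcal H$ in each of the following cases: (i) $Z=\emptyset$; (ii) $p\le3$; (iii) the model is signed and $\mathbb E\|X\|^{2p+2}<\infty$.*

**Theorem 1 (Lower bound).** *Let Assumptions 1 and 2 hold.*

*(a) There is a sequence $\lambda_n\to\infty$, depending on $P$, $\psi$ and $\epsilon$, such that $\mathfrak R(P)\ge W(\Sigma(\mathcal A))$ whenever $N\le\lambda_nn$ for large $n$. In particular, this holds whenever $N=O(n)$.*

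*(b) For every sequence $N$, $\mathfrak R(P)\ge W(\Sigma_{\rm clean})$.*

*(c) If $X$ is Gaussian, then $\mathfrak R(P)=W(\Sigma_{\rm sup})$ for every sequence $N$.*

Part (c) is consistent with the Roica simulations, which use one large shift. It shows that their gain cannot hold uniformly over shifts and nearby laws, even if $\epsilon$ is small and known.

**Theorem 2 (Upper bound).** *Let Assumptions 1 and 2 hold and let $N/n\to\infty$. For every $c$, every sequence $P_n\in\mathcal U_n(c)$ and every sequence of corruptions,*

$$
\sqrt n\,\widehat\Sigma^{-1/2}\{\hat\theta-\theta(P_n)\}\xrightarrow{d}\mathcal N_d(0,I),\qquad \widehat\Sigma\preceq\Sigma(\mathcal H_{\rm reg})+o_P(1)I,
$$

*and $\limsup_n\mathbb E\,w(\sqrt n\{\hat\theta-\theta(P_n)\})\le W(\Sigma(\mathcal H_{\rm reg}))$. If $P_n=P$ for all $n$, then $\mathcal H_{\rm reg}$ may be replaced by $\mathcal H$.*

Hence $\{\theta:n(\hat\theta-\theta)^\top\widehat\Sigma^{-1}(\hat\theta-\theta)\le\chi^2_{d,1-\alpha}\}$ has asymptotic coverage $1-\alpha$, with no condition on the zeros. Combining the three results gives the exact risk.

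**Corollary 1.** *Let Assumptions 1 and 2 hold and let $N/n\to\infty$.*

*(a) In the cases of Lemma 1, if $N\le\lambda_nn$, then $\mathfrak R(P)=W(\Sigma(\mathcal H))$.*

*(b) If $\mathcal H_{\rm reg}=L_0^2$, then $\mathfrak R(P)=W(\Sigma_{\rm clean})$.*

*In both cases $\hat\theta$ attains the risk.*

## 5 Examples

### 5.1 An explicit law with no loss

**Theorem 3.** *Let $p\ge2$, and let $\alpha_j=q_j^{-1/2}$, where $q_j$ is the $j$th prime. If $X$ is uniform on the notched cube*

$$
K=[0,1]^p\setminus\textstyle\prod_{j=1}^p[0,\alpha_j],
$$

*then $\mathcal H_{\rm reg}=L_0^2$.*

For $p=2$, $K$ is L-shaped. The estimator is not told the covariate law, and 49% of the unlabeled points may be shifted arbitrarily. As $N/n\to\infty$, it still attains the clean-data bound, locally uniformly, for every target satisfying Assumption 2.

### 5.2 Generic laws

Regularity of the zeros is a mild condition.

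**Proposition 1.** *Let $\rho$ be a density with a finite moment of order $\max(2,p-1)$. For every $\delta>0$, there is a density $\rho'$ with $|\rho'-\rho|\le\delta\rho$ whose characteristic function has only regular zeros. If $p=1$, it has no zeros.*

For example, the uniform law on $[0,1]$ has $\mathcal H=L_0^2$, so $\hat\theta$ has the clean-data covariance at that exact law. An arbitrarily small reweighting removes every zero. In higher dimensions the typical behavior is the opposite.

**Theorem 4.** *Let $\mathcal P$ be either of the following complete metric spaces:*

- *all densities on $\mathbb R^p$ with finite second moment, with distance $\int(1+\|x\|^2)|\rho-\rho'|$;*
- *all continuous densities vanishing outside $\Omega=\{x:\min_jx_j>0,\ \sum_jx_j<1\}$, with the uniform distance.*

*There is a dense $G_\delta$ subset of $\mathcal P$ on which $Z=\emptyset$ and $\mathcal A=\{0\}$ if $p=1$, and $\mathcal H_{\rm reg}=L_0^2$ if $p\ge2$.*

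Densities with no loss are necessarily irregular. If $\rho$ has finite Fisher information for location, differentiating $\int g(x)\rho(x-b)\,dx=0$ shows that $\nabla\log\rho$ is orthogonal to $\mathcal A$. In that case $\mathcal A\ne L_0^2$.

## 6 Concluding Remarks

For shift outliers, the allowance of $o(N/n)$ in the Roica theorem can be raised to any fixed minority of the sample at a generic multivariate covariate law. At a Gaussian law, every fixed positive fraction removes the whole local minimax gain.

Several questions remain. The two bounds may differ when some zeros are degenerate, and in the unsigned model when $p\ge4$. For laws between the two extremes, we have not determined the risk when $N/n$ grows quickly. The results are asymptotic, and the tuning in Section 3 was chosen for the proof, with no claim about small samples.

## References

A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 382, 2023.

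Anonymous. Robust prediction-powered inference under data corruption. Manuscript under review.

I. Diakonikolas, G. Iakovidis, D. M. Kane, and S. Liu. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130, 2026.

É. Gassiat, S. Le Corff, and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50, 2022.

M. N. Kolountzakis. Lattice tilings by cubes: whole, notched and extended. *Electronic Journal of Combinatorics*, 5, 1998.

S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.

R. G. Lane and R. H. T. Bates. Automatic multidimensional deconvolution. *Journal of the Optical Society of America A*, 4, 1987.

H. Pollard. The harmonic analysis of bounded functions. *Duke Mathematical Journal*, 20, 1953.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89, 1994.

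W. Rudin. *Functional Analysis*, 2nd ed. McGraw-Hill, 1991.

S. K. Stein. The notched cube tiles $\mathbb R^n$. *Discrete Mathematics*, 80, 1990.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

A. Zhang, L. D. Brown, and T. T. Cai. Semi-supervised inference: general theory and estimation of means. *Annals of Statistics*, 47, 2019.

## A Proof of Theorem 1

We use the Hájek–Le Cam theorem in the following form (van der Vaart, 1998, Theorem 25.21).

**Fact.** *Let Assumption 2(a) hold, and let $S\in L^2(P)^k$ be centered. Suppose $dP_{n,v}/dP=1+v^\top S/\sqrt n+o(n^{-1/2})$ in $L^2(P)$, for each $v$ in a convex cone with nonempty interior. Then any sequence of possibly randomized estimators based on $\mathcal D$ alone satisfies*

$$
\sup_{I\text{ finite}}\ \liminf_n\ \max_{v\in I}\ \mathbb E_{P_{n,v}}w\big(\sqrt n\{T_n-\theta(P_{n,v})\}\big)\ge W\big(\operatorname{Cov}(\Pi_{\operatorname{span}S}\psi)\big).
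$$

For a finite signed measure $\kappa$ on $\Gamma$ and $h\in L^1(\mathbb R^p)$, write $\kappa*h(x)=\int h(\gamma^{-1}x)\,\kappa(d\gamma)$. Between measures, $*$ denotes convolution on $\Gamma$. A density on $\mathbb R^p$ is also viewed as a law on translations.

Put $D(r,q)=\int r^2/q$, with $0/0=0$. For a probability measure $G$, the Cauchy–Schwarz inequality gives

$$
D(G*r,G*q)\le D(r,q).\tag{1}
$$

The next lemma says that shifts can imitate any perturbation orthogonal to $\mathcal A$.

**Lemma 2.** *Let $m\in L_0^2$ be orthogonal to $\mathcal A$, and let $m'$ be bounded with $\|m-m'\|_{L^2(\rho)}\le\eta$, where $\eta>0$. There are a signed measure $\kappa$ of total mass zero, a probability measure $\mu$, and $C<\infty$ such that*

$$
|\kappa|\le C\mu,\qquad D(m'\rho-\kappa*\rho,\ \mu*\rho)\le36\eta^2 .
$$

*Proof.* Put $h=m\rho$ and $h'=m'\rho$. Every bounded function that annihilates all $\delta_\gamma*\rho$ lies in $\mathcal A$, so it annihilates $h$. By the Hahn–Banach theorem, $r=h-\kappa_0*\rho$ can be made arbitrarily small in $L^1$ with $\kappa_0$ finitely supported. Since $\int h=0$, we may also take $\kappa_0$ of total mass zero.

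Let $k$ be the density proportional to $e^{-\|x\|/\sigma}$, and put $\kappa=k*\kappa_0$. Then

$$
h'-\kappa*\rho=(h'-k*h')+k*(h'-h)+k*r .
$$

For the first term, $|h'-k*h'|\le\|m'\|_\infty(\rho+k*\rho)$. We can therefore fix $\sigma$ so small that

$$
D(h'-k*h',\ \rho+k*\rho)\le\|m'\|_\infty\|h'-k*h'\|_1\le\eta^2 .
$$

For the second term, (1) gives $D(k*(h'-h),\,k*\rho)\le\eta^2$.

For the third, note that $k*\rho\ge c_\sigma k$ with $c_\sigma=\mathbb Ee^{-\|X\|/\sigma}>0$. With $\nu=|r|/\|r\|_1$, this gives $|k*r|\le c_\sigma^{-1}\|r\|_1\,\nu*k*\rho$. Now choose $\kappa_0$ so that

$$
D(k*r,\ \nu*k*\rho)\le\|r\|_1^2/c_\sigma\le\eta^2 .
$$

Let $\mu$ be the average of $\delta_{\rm id}$, $k$, $\nu*k$ and $|\kappa|/|\kappa|(\Gamma)$, replacing any undefined term by $\delta_{\rm id}$. The three bounds combine to $3\cdot4\cdot3\eta^2$. □

**Proof of (a).** Let $s=\psi-\Pi_{\mathcal A}\psi$. Each $\mathbb E(s_l\mid X)$ is orthogonal to $\mathcal A$. Choose a bounded centered $s^\eta$ with $\|s_l^\eta-s_l\|_2\le\eta$ for every $l$, and put $h_l=\mathbb E(s_l^\eta\mid X)\rho$.

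Apply Lemma 2 to each coordinate to obtain $\kappa_l$ and $\mu_l$, and let $\mu$ be the average of the $\mu_l$. For $u\in\mathbb R^d$, put $h_u=\sum_lu_lh_l$ and $\kappa_u=\sum_lu_l\kappa_l$. Then

$$
D(h_u-\kappa_u*\rho,\ \mu*\rho)^{1/2}\le6d\eta\|u\| .
$$

With $a=\epsilon/2$, define

$$
G=(1-a)\sum_{j\ge0}a^j\mu^{*j},\qquad\text{so that}\qquad G\ge a\,G*\mu,\quad G(\{{\rm id}\})\ge1-a.\tag{2}
$$

Let

$$
dP_u=(1+u^\top s^\eta)\,dP,\qquad G_u=G*(\delta_{\rm id}-\kappa_u).
$$

Below, $C_\eta\ge\|s^\eta\|_\infty$ is a large constant that does not depend on $u$ or $n$. By (2), $|G*\kappa_u|\le C_\eta\|u\|G$. So when $C_\eta\|u\|$ is small, $P_u$ and $G_u$ are probability measures and $G_u(\{{\rm id}\})\ge1-3\epsilon/4$.

Draw the $\gamma_j$ i.i.d. from $G_u$. They exceed the budget $\epsilon N$ with probability $o(1)$. Since $w$ is bounded, the worst-case risk at $P_u$ is at least the risk under these random corruptions, minus $o(1)$.

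The unlabeled points are now i.i.d. with density

$$
q_u=G_u*(\rho+h_u)=q_0+G*(h_u-\kappa_u*\rho)-G*\kappa_u*h_u .
$$

The last term is at most $C_\eta\|u\|^2q_0$ in absolute value. Since $q_0\ge a\,G*\mu*\rho$, inequality (1) yields

$$
\chi^2(q_u\|q_0)^{1/2}\le6da^{-1/2}\eta\|u\|+C_\eta\|u\|^2 .
$$

Let $\eta_n\to0$ so slowly that $C_{\eta_n}/\sqrt n\to0$, and put $\lambda_n=(\eta_n+C_{\eta_n}/\sqrt n)^{-1}$. For $u=v/\sqrt n$ with $v$ fixed and $N\le\lambda_nn$, we obtain $N\chi^2(q_u\|q_0)=O(1/\lambda_n)$. Hence $q_u^{\otimes N}$ and $q_0^{\otimes N}$ are at total variation distance $o(1)$.

Up to $o(1)$ in risk, the unlabeled sample is thus an independent randomization whose law does not depend on $v$. Each sequence $P_{v/\sqrt n}$ lies in $\mathcal U_n(c)$ for some $c$. Apply the Fact with $S=s$. Because $\psi-s$ is orthogonal to the coordinates of $s$, the resulting covariance is $\operatorname{Cov}(s)=\Sigma(\mathcal A)$. □

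**Proof of (b).** Take a bounded $s'$ with $\mathbb E(s'\mid X)=0$ that is close in $L^2$ to $\psi-\mathbb E(\psi\mid X)$. The laws $(1+u'^\top s')\,dP$ share one covariate law, so an uncorrupted unlabeled sample carries no information about $u'$. Apply the Fact and let the approximation error tend to zero. □

**Proof of (c).** Put $r_b(x)=\rho(x-b)/\rho(x)-1\in L_0^2$. These functions span a dense subspace of $L_0^2$. Indeed, if $m\in L_0^2$ is orthogonal to all of them, then the Laplace transform of $m\rho$ vanishes identically.

Fix $b_1,\dots,b_k$. For small $u\in[0,\infty)^k$ and $u'\in\mathbb R^d$, and with $s'$ as in (b), put

$$
\kappa_u=\sum_ju_j(\delta_{b_j}-\delta_0),\qquad dP_{u,u'}=\Big(1+\sum_ju_jr_{b_j}\Big)(1+u'^\top s')\,dP .
$$

The covariate density under $P_{u,u'}$ is $(\delta_0+\kappa_u)*\rho$.

Define $G$ by (2), with $\mu$ uniform on $\{0,b_1,\dots,b_k\}$, and let $G_u=\sum_{j\ge0}G*(-\kappa_u)^{*j}$. By (2), the $j$th term is dominated by $(C\|u\|/a)^jG$. So for small $u$, $G_u$ is a probability measure with $G_u(\{0\})\ge1-3\epsilon/4$. Moreover,

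$$
G_u*(\delta_0+\kappa_u)*\rho=G*\rho .
$$

The law of the unlabeled sample is therefore the same for all $(u,u')$, whatever $N$ is.

Apply the Fact with $S=(r_{b_1},\dots,r_{b_k},s')$. The span of $S$ approximates $\psi$ arbitrarily well, so $\mathfrak R(P)\ge W(\Sigma_{\rm sup})$. The supervised estimator attains this value, by Assumption 2 and Step 4 of Appendix C with $\hat g=0$. □

## B Proof of Lemma 1

Let $g$ be bounded with $\mathbb Eg(\gamma(X))=0$ for all $\gamma\in\Gamma$. Let $m\in L^2(\rho)$ be orthogonal to $\mathcal H$, and put $h=m\rho$. It suffices to show that $\int gh=0$.

The transform $\hat h(t)=\int e^{it^\top x}h(x)\,dx$ vanishes on $Z$. It is Lipschitz, because $\int\|x\||h|<\infty$. Convolving $h$ with a band-limited Schwartz approximate identity preserves both properties. We may therefore assume that $\hat h$ has compact support.

**Cases (i) and (ii).** We use the Beurling–Pollard argument (Pollard, 1953). A bounded function annihilated by all translates of $\rho$ has its distributional Fourier transform supported in $Z=-Z$ (Rudin, 1991, Theorem 9.3).

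Take a Schwartz function $\omega$ with $\omega(0)=1$ and spectrum in the unit ball. The function $g_\sigma(x)=g(x)\omega(\sigma x)$ has $L^2$ norm $O(\sigma^{-p/2})$. Its spectrum lies in the closed $\sigma$-neighborhood $Z_\sigma$ of $Z$. By Plancherel's theorem,

$$
\Big|\int g_\sigma h\Big|\le C\sigma^{-p/2}\,\|\hat h\,1_{Z_\sigma}\|_2 .
$$

In case (i), the right side is zero. In case (ii), $Z$ is a closed $C^1$ submanifold of codimension two, so $Z_\sigma\cap\operatorname{supp}\hat h$ has volume $O(\sigma^2)$. On that set $|\hat h|=O(\sigma)$. The right side is then $O(\sigma^{2-p/2})$, which tends to zero for $p\le3$. The left side tends to $|\int gh|$ by dominated convergence.

**Case (iii).** Both $\varphi$ and $\hat h$ are $C^{p+1}$. Near a zero, $\operatorname{Re}\varphi$ and $\operatorname{Im}\varphi$ form part of a coordinate system. Taylor's formula in those two coordinates gives $\hat h=\beta_1\varphi+\beta_2\bar\varphi$ locally, with $\beta_1,\beta_2\in C^p$. Away from $Z$, take $\beta_1=\hat h/\varphi$ and $\beta_2=0$.

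A partition of unity makes the identity global, with $\beta_1,\beta_2\in C_c^p$. These are Fourier transforms of integrable functions, because they have more than $p/2$ derivatives in $L^2$. Thus $h=\kappa_1*\rho+\kappa_2*\rho(-\,\cdot)$ with $\kappa_1,\kappa_2\in L^1$. Fubini's theorem gives $\int gh=0$. □

## C Proof of Theorem 2

Since $\chi^2(P_n^{\otimes n}\|P^{\otimes n})\le e^{c^2}$, all $o_P$ and $O_P$ statements about the labeled sample alone transfer from $P$ to $P_n$. The Cauchy–Schwarz inequality gives

$$
|(P_n-P)f|\le c\|f\|_{L^2(P)}/\sqrt n .\tag{3}
$$

In particular, the covariate characteristic function $\varphi_n$ of $P_n$ converges uniformly to $\varphi$, together with its gradient.

We also use a standard maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35). If $|f_t-f_{t'}|\le\|t-t'\|V$, and $\mathbb P$ is the empirical mean of $k$ draws from $P$, then

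$$
\mathbb E\sup_{\|t-t_0\|\le r}|(\mathbb P-P)(f_t-f_{t_0})|\le C_p\,r\,\|V\|_{L^2(P)}/\sqrt k .\tag{4}
$$

**Step 1: the bias is negligible.** Each $\mathbb Ee^{it^\top\widetilde X_j}$ has modulus $|\varphi_n(t)|$, and at least $(1-\epsilon)N$ of them equal $\varphi_n(t)$. Hence

$$
(1-2\epsilon)|\varphi_n(t)|\le|\mathbb E\tilde\varphi(t)|\le|\varphi_n(t)| .
$$

A packing bound in $\mathbb R^{p+2}$ gives $|\mathcal T|\le L^{O(1)}$. Condition on the pilot and apply Chebyshev's inequality with a union bound. Outside an event of probability at most $4|\mathcal T|n/(N\tau^2)=o(1)$, we have $\sqrt n|\tilde\varphi-\mathbb E\tilde\varphi|\le\tau/2$ on $\mathcal T$. Then:

- every $t\in\widehat Z$ satisfies $\sqrt n|\varphi_n(t)|\le2\tau/(1-2\epsilon)$;
- every $t\in\mathcal T$ with $\sqrt n|\varphi_n(t)|\le\tau/2$ satisfies $\sqrt n|\tilde\varphi(t)|\le\tau$.

Comparison with $B=0$ gives $\|\widehat B\|_{\rm F}^2=O_P(L)$ and $\mathbb P_1\|\hat\psi-\hat g\|^2=O_P(1)$. Also $|\widehat Z|\le(3L^2)^p$. Writing $\|\cdot\|_1$ for the sum of absolute entries, we obtain

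$$
\|\widehat B\|_1=O_P(L^{p+1/2}),\qquad\sqrt n\,\|P_n\hat g\|=O_P(L^{-1/2}).\tag{5}
$$

**Step 2: each regular zero is found.** Fix a regular zero $t_0$ of $\varphi$. The inverse function theorem on a two-dimensional slice gives nonrandom $t_n\to t_0$ with $\varphi_n(t_n)=0$ for large $n$. If $P_n=P$, we may take $t_n=t_0$ for any zero, regular or not.

Put $\xi=\sqrt n(\hat\varphi-\varphi_n)$. Since $\mathbb E|\xi(t_n)|^2\le L$, the point $t_n$ lies in the proposal region with probability tending to one. Some $t\in\mathcal T$ is then within $\tau/L$ of $t_n$ in the proposal metric. By (3) and (4), $|\xi(t)-\xi(t_n)|=O_P(\tau/\sqrt L)$. Therefore

$$
\sqrt n|\varphi_n(t)|\le\sqrt n|\hat\varphi(t)-\hat\varphi(t_n)|+|\xi(t)-\xi(t_n)|=o_P(\tau).
$$

By Step 1, $t$ passes the screen with probability tending to one. Thus $\operatorname{dist}(t_0,\widehat Z)\to0$ in probability.

**Step 3: the covariance.** Let $\psi_n=\psi1\{\|\psi\|\le n^{1/8}\}$, so that $P\|\psi-\psi_n\|=O(n^{-1/8})$. Apply (4) to $e^{it^\top X}$ and to $\psi_ne^{it^\top X}$. For $k=1,2$, this gives

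$$
\sup_{\|t\|\le2L}\Big\{|(\mathbb P_k-P)e^{it^\top X}|+\|(\mathbb P_k-P)\psi e^{it^\top X}\|\Big\}=O_P(n^{-1/8}).
$$

Let $\Sigma_n=P(\psi-\hat g)(\psi-\hat g)^\top$, with $\hat g$ held fixed. Expand the product, and use (5) and $L\le1+\log n$. This gives

$$
\mathbb P_k(\psi-\hat g)(\psi-\hat g)^\top=\Sigma_n+o_P(1),\qquad k=1,2 .
$$

The case $k=1$, Step 1 and Assumption 2(b) show that $\Sigma_n=O_P(1)$. We may then replace $\psi$ by $\hat\psi$ on the left for both $k$. In particular, $\widehat\Sigma=\Sigma_n+o_P(1)$.

Fix $v\in\mathbb R^d$ and a finite trigonometric sum $g_0$ whose frequencies are regular zeros. Move each frequency to its nearest point in $\widehat Z$. By Step 2, the resulting sum $g_1$ has bounded coefficients and $\mathbb P_1(g_1-g_0)^2=o_P(1)$. Ridge regression is linear in the response, so $\widehat Bv$ solves the ridge problem for $v^\top\hat\psi$. Comparison with $g_1$ yields

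$$
v^\top\Sigma_nv\le P(v^\top\psi-g_0)^2+o_P(1).
$$

The infimum over $g_0$ of the first term on the right is $v^\top\Sigma(\mathcal H_{\rm reg})v$. A finite net of unit vectors and the bound $\Sigma_n=O_P(1)$ now give

$$
\Sigma_{\rm clean}\preceq\Sigma_n\preceq\Sigma(\mathcal H_{\rm reg})+o_P(1)I .
$$

The left inequality holds because $\hat g$ is a function of $X$. If $P_n=P$, the same argument applies with all zeros, and so with $\mathcal H$.

**Step 4: normality.** By Assumption 2, (3) and (5),

$$
\sqrt n\{\hat\theta-\theta(P_n)\}=\sqrt n(\mathbb P_2-P_n)(\psi_n-\hat g)+o_P(1).
$$

Replacing $\psi$ by $\psi_n$ costs $o_P(1)$ here, because $\|\psi-\psi_n\|_{L^2(P)}\to0$.

Condition on $\mathcal D_1$ and the unlabeled sample. The summands are i.i.d. and bounded by $O_P(n^{1/8})$. By (3), their covariance is $\Sigma_n+o_P(1)$. Also $|\mathcal D_2|/n\to1$. By the Lindeberg theorem, the conditional law of the leading term is within $o_P(1)$ of $\mathcal N_d(0,\Sigma_n)$ in bounded-Lipschitz distance.

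Together with Step 3, this proves the studentized limit. The risk bound follows because $W$ is bounded, continuous and, by Anderson's inequality, nondecreasing in the positive semidefinite order. □

## D Proofs for Section 5

### D.1 Proof of Theorem 3

The notched cube is known to tile space by a lattice (Stein, 1990), and the Fourier verification below follows Kolountzakis (1998). We need in addition that the zeros on the dual lattice are regular.

Read indices cyclically and put $\alpha=\prod_j\alpha_j$. When all $t_j\ne0$,

$$
\varphi(t)=\frac{E(t)}{(1-\alpha)\prod_j(it_j)},\qquad E(t)=\prod_j(e^{it_j}-1)-\prod_j(e^{i\alpha_jt_j}-1).
$$

Let $\Lambda$ be the lattice of points $t=2\pi y$ for which every $k_j:=y_j-\alpha_{j+1}y_{j+1}$ is an integer. Its covolume is $(2\pi)^p/(1-\alpha)$. Iterating the definition gives

$$
(1-\alpha)y_j=k_j+\alpha_{j+1}k_{j+1}+\dots+\alpha_{j+1}\cdots\alpha_{j+p-1}k_{j+p-1}.
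$$

Square roots of distinct squarefree integers are linearly independent over $\mathbb Q$. So if one $y_j$ is an integer, then $k=0$ and $t=0$.

Fix $t\in\Lambda\setminus\{0\}$. Since $e^{i\alpha_jt_j}=e^{it_{j-1}}\ne1$, the two products in $E(t)$ have a common value $\zeta\ne0$. Hence $\varphi(t)=0$.

Periodize $1_K$ over $\{x:t^\top x\in2\pi\mathbb Z\text{ for all }t\in\Lambda\}$, a lattice of covolume $1-\alpha=\operatorname{vol}K$. The result has mean one and no other Fourier coefficient, so it equals one almost everywhere. Thus $K$ is a fundamental domain, and $\{e^{it^\top x}:t\in\Lambda\}$ is an orthonormal basis of $L^2(\rho)$.

It remains to prove regularity at $t\in\Lambda\setminus\{0\}$. Put $c_j=\cot(\pi y_j)$. Logarithmic differentiation gives

$$
\partial_jE(t)=\tfrac\zeta2\{(c_j-\alpha_jc_{j-1})+i(1-\alpha_j)\}.
$$

The map $v\mapsto(v_j-\alpha_jv_{j-1})_j$ has determinant $1-\alpha\ne0$. So the rank is below two only if all $c_j$ are equal, that is, only if all $y_j$ are congruent modulo one.

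In that case $l_j=(1-\alpha_j)y_j=k_{j-1}+y_j-y_{j-1}$ is an integer for each $j$, and

$$
y_1-y_2=l_1(2+\sqrt2)-l_2(3+\sqrt3)/2\in\mathbb Z .
$$

This forces $l_1=0$, hence $y_1=0$, a contradiction. □

### D.2 Proof of Proposition 1

Fix $T$. The set $Z_T=Z\cap\{\|t\|\le T\}$ is compact and omits the origin. For $t\ne0$, the functions $\cos(t^\top x)$ and $\sin(t^\top x)$ are linearly independent in $L^2(\rho)$. Hence $u\mapsto\widehat{u\rho}(t)$ maps their real span onto $\mathbb C$.

By compactness, there are bounded continuous $u_1,\dots,u_k$ and a neighborhood $O$ of $Z_T$ such that

$$
(a,t)\mapsto\varphi(t)+\sum_ja_j\widehat{u_j\rho}(t)
$$

is a submersion on $\mathbb R^k\times O$. This map is $C^{\max(2,p-1)}$. By the parametric form of Sard's theorem, for almost every $a$ all its zeros in $O$ are regular. For small $a$, it has no other zeros in the ball of radius $T$.

The same argument applies to each reweighting $(1+u)\rho$. So in a small closed ball of bounded continuous functions $u$, those giving only regular zeros in $\{\|t\|\le T\}$ form a dense set. This set is also open. Intersect over $T\in\mathbb N$ using Baire's theorem, and normalize. If $p=1$, rank two is impossible, so there are no zeros. □

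### D.3 Proof of Theorem 4

In both spaces, convergence implies uniform convergence of $\varphi$ and $\nabla\varphi$. For $p=1$, having no zero in $[-T,T]$ is an open condition, and it is dense by Proposition 1. Baire's theorem and Lemma 1(i) finish that case.

Let $p\ge2$. For a bounded continuous $m$ and $\eta>0$, let $\mathcal O_{m,\eta}$ be the set of $\rho\in\mathcal P$ such that

$$
\int(m-c-g)^2\rho<\eta\tag{6}
$$

for some constant $c$ and some finite trigonometric sum $g$ whose frequencies are regular zeros. Regular zeros persist under small $C^1$ perturbations, so $\mathcal O_{m,\eta}$ is open.

It suffices to show that it is dense. We can then intersect over rational $\eta$ and a countable uniformly dense family of $m\in C_c(\mathbb R^p)$. On the intersection, $\mathbb R+\mathcal H_{\rm reg}$ is dense in $L^2(\rho)$, so $\mathcal H_{\rm reg}=L_0^2$.

Smooth compactly supported densities are dense in the first space, and a translation and dilation place any one of them inside $\Omega$. For both spaces, it is therefore enough to approximate a density $\rho_0\in C_c^\infty(\Omega)$ uniformly by continuous members of $\mathcal O_{m,\eta}$ supported in $\Omega$. We first build a nearby histogram whose polynomial has more zeros than Bézout's theorem allows it to share with any non-proportional polynomial of the same degree.

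**Step 1: a histogram with many zeros.** Fix a small $\delta>0$. Let $M$ be large, put $\sigma=1/(M+3p)$, and let $I=\{k\in\mathbb Z_{\ge0}^p:\sum_jk_j\le M\}$. The cells $\sigma(k+[1,2)^p)$, $k\in I$, have closures in $\Omega$. Give them heights

$$
a_k=\rho_0(\sigma k)+\delta\,1\{k\in\{0,Me_1,Me_2\}\}.
$$

For large $M$, the set $I$ contains every $k\in\mathbb Z^p$ with $\rho_0(\sigma k)\ne0$. The step function is then uniformly within $\delta+O(1/M)$ of $\rho_0$.

Put $A(z)=\sum_{k\in I}a_kz^k$ and write $e^{it}=(e^{it_1},\dots,e^{it_p})$. Then

$$
A(e^{it})=\delta(1+e^{iMt_1}+e^{iMt_2})+R(t),\qquad R(t)=\sum_{k\in\mathbb Z^p}\rho_0(\sigma k)e^{it^\top k}.
$$

Summation by parts $p+1$ times in $k_1$ gives

$$
|R(t)|+M^{-1}\|\nabla R(t)\|=O(1/M)\qquad\text{uniformly for }t_1\in[\pi/8,15\pi/8].\tag{7}
$$

The zeros of $1+e^{is_1}+e^{is_2}$ are $\pm(2\pi/3,-2\pi/3)+2\pi\mathbb Z^2$. At each one the Jacobian has absolute value $\sqrt3/2$. Use the variables $s=(Mt_1,Mt_2)$ and fix any real $t_3,\dots,t_p$. By (7) and the inverse function theorem, each such zero with $t_1\in[\pi/4,7\pi/4]$ has its own nearby zero of $A(e^{it})$.

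Let $\mathbb T$ be the unit circle. We conclude that for every $z'\in\mathbb T^{p-2}$, the polynomial $A(\cdot,\cdot,z')$ has at least $(3/2-o(1))M^2>M^2$ zeros on $\mathbb T^2$.

Among bivariate polynomials of degree at most $M$, those of degree exactly $M$ that are irreducible over $\mathbb C$ form a nonempty Zariski-open set. Perturb the $a_k$ so that all are positive and $A(\cdot,\cdot,1,\dots,1)$ lies in this set. Make the perturbation so small that, absorbed into $R$, it preserves (7). Let $\rho_1$ be the normalized histogram.

**Step 2: the zeros determine $A$.** Let $B$ be a polynomial of degree at most $M$ that vanishes at all zeros of $A$ in $\mathbb T^p$. We claim that $B$ is a constant multiple of $A$.

For $z'\in\mathbb T^{p-2}$ near $(1,\dots,1)$, the slice $A(\cdot,\cdot,z')$ is irreducible of degree $M$. It shares more than $M^2$ zeros with $B(\cdot,\cdot,z')$. By Bézout's theorem, $B(\cdot,\cdot,z')=c(z')A(\cdot,\cdot,z')$.

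The coefficient of $z_1^M$ in either slice does not depend on $z'$, and it is nonzero for $A$. So $c(z')$ is a constant $c$. The polynomial $B-cA$ vanishes on the product of $\mathbb C^2$ with an open subset of $\mathbb T^{p-2}$, and hence identically.

**Step 3: the histogram has $\mathcal H=L_0^2$.** Rescale and translate so that the cells are $k+[0,1)^p$. The zero set then contains $\{t:A(e^{it})=0\}$ and $2\pi\mathbb Z^p\setminus\{0\}$.

Let $f\in L_0^2$ be orthogonal to $\mathcal H$. Put $h=f\rho_1$ and $B_u(z)=\sum_{k\in I}h(k+u)z^k$ for $u\in[0,1)^p$. For $l\in\mathbb Z^p$,

$$
\hat h(t+2\pi l)=\int_{[0,1)^p}e^{2\pi il^\top u}\,e^{it^\top u}B_u(e^{it})\,du .\tag{8}
$$

If $A(e^{it})=0$, the left side vanishes for every $l$, so $B_u(e^{it})=0$ for almost every $u$. Apply this to a countable dense set of such $t$. By Step 2, $B_u=c(u)A$ for almost every $u$.

At $t=0$, the left side of (8) also vanishes for every $l$, where the case $l=0$ uses $\int h=0$. Hence $c(u)A(1,\dots,1)=0$ almost everywhere. Since $A(1,\dots,1)>0$, we get $f=0$.

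**Step 4: regular zeros and continuity.** By Step 3, inequality (6) holds for $\rho_1$ with some finite sum $g$. Its frequencies $t^{(1)},\dots,t^{(r)}$ are zeros, distinct up to sign, but possibly not regular.

The constant function, the cosines and sines at these frequencies, and the products of those cosines and sines with the coordinates $x_l$ are linearly independent on every open set. So there is a real smooth function $v$, supported inside one cell, such that

$$
\int v=0,\qquad\hat v(t^{(j)})=0,\qquad\nabla\hat v(t^{(j)})=e_1+ie_2\quad\text{for all }j .
$$

For small $\beta$, the function $\rho_2=\rho_1+\beta v$ is a density whose characteristic function vanishes at every $t^{(j)}$. Its Jacobian in $(t_1,t_2)$ at each of these points is a monic quadratic in $\beta$. All these zeros are therefore regular for small $\beta\ne0$, and (6) still holds.

Finally, convolve $\rho_2$ with a smooth density supported in a small ball around the origin. This multiplies the characteristic function by a smooth factor that is nonzero at each $t^{(j)}$, so the zeros remain regular. The result $\rho_3$ is continuous and supported in $\Omega$. It satisfies (6), because it is close to $\rho_2$ in $L^1$. As the ball shrinks, $\|\rho_3-\rho_0\|_\infty\le\|\rho_2-\rho_0\|_\infty+o(1)$.

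Choosing $\delta$, $1/M$, the coefficient perturbation, $\beta$ and the radius small, in that order, makes $\rho_3\in\mathcal O_{m,\eta}$ arbitrarily close to $\rho_0$. □
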